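# A SHORT PROOF OF THE SECOND ORDER OPTIMALITY CONDITIONS FOR ELLIPTIC CONTROL PROBLEMS WITH FINITELY MANY POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Casas's necessary and sufficient optimality conditions for the control of a monotone semilinear elliptic equation in dimension two or three, with bounds on the control and finitely many pointwise state constraints. The hypotheses are his: the data are twice differentiable with locally Lipschitz second derivatives, and a regularity assumption of linear independence type is needed for necessity but not for sufficiency. At a regular control satisfying the first order conditions, the proof also gives the best constant of quadratic growth in $L^2$ over shrinking $L^\infty$ neighborhoods. It uses neither Pontryagin's principle nor any abstract optimality theorem.

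**Mathematics Subject Classification.** 49K20, 35J25.

## 1. Introduction

We consider the control problem of Casas [3], in which a bounded distributed control acts on a semilinear elliptic equation whose solution is constrained at finitely many points. The main result of [3], contained in its Theorems 4.1–4.3, is a pair of necessary and sufficient second order conditions with a minimal gap, together with an equivalent coercive form of the sufficient condition. Our purpose is to prove this result, and the multiplier rule that precedes it, by one direct argument.

The proof in [3] draws on several theories. The multipliers come from an abstract rule, and the pointwise necessary condition from Pontryagin's principle. The integral necessary condition comes from a theorem of Casas and Tröltzsch [6], followed by a density argument. Sufficiency is referred to Casas and Mateos [5], and the coercive form takes two further proofs by contradiction.

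Later abstract treatments are more economical. Wachsmuth [16], extending Bonnans and Zidani [2], obtains the integral condition under a weaker constraint qualification by combining a general second order theorem with $n$-polyhedricity. Christof and Wachsmuth [8] work with a curvature functional of the feasible set, which must then be computed. As stated, these results do not cover [3]: the cost need not be twice differentiable in $L^2$, and the Hessian of the Lagrangian need not be weakly lower semicontinuous. The route to necessity through feasible curves and a density lemma remains in use; see Vexler [15].

Our approach is to compute the best constant $\gamma$ of quadratic growth. At a regular control satisfying the first order conditions we show that

$$\gamma=\kappa=\min\{q,\ell\}.$$

Here $q$ is the infimum of the Hessian over unit critical directions, and $\kappa$ is the limit of the corresponding infima over the extended critical cones. The number $\ell$ is the limiting lower bound of $\partial^2L/\partial u^2$ on the sets where the gradient of the Lagrangian is small.

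One short fixed point lemma gives the multipliers and, applied to two explicit sequences, both necessary conditions. These sequences need not lie in the critical cone, so no density theorem is required. One inequality for weakly convergent sequences gives both sufficiency and coercivity. The equivalence of the sufficient conditions then needs no further argument. Beyond elementary functional analysis, we use only the standard elliptic facts stated in Section 2 and Brouwer's theorem.

The ingredients have precedents.

- Correcting a control on its inactive set comes from [6], and Brouwer's theorem is a classical tool for multiplier rules; see Halkin [11].
- Direct expansions of the cost are used by Bayen, Bonnans and Silva [1], who characterize quadratic growth for strong minima.
- Passing to a weak limit of normalized increments is the usual way to prove sufficiency [2, 4, 5, 7].
- The idea of one constant whose sign governs both necessity and sufficiency goes back to Levitin, Milyutin and Osmolovskii [12].
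- The role of the set where the gradient is small is known from ordinary differential equations; see Dunn [9] and Osmolovskii and Veliov [13]. Example 4.1 of [13] uses concentrated variations like ours, and Proposition 4.1 there is an analogue of the coercive reformulation.

Our contribution is the reduction of the whole result to the formula above, and its short proof.

Section 2 contains the setting and a Taylor expansion. Section 3 treats the first order conditions. For completeness it also includes the Lipschitz regularity of the control under strong convexity in $u$; there we follow [3] and claim no simplification. Section 4 proves the second order conditions.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and open with $C^{1,1}$ boundary $\Gamma$. Let

$$Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$$

be uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. The state $y_u$ of a control $u$ solves

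$$Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma. \tag{2.1}$$

Fix $\alpha,\beta\in C^{0,1}(\bar\Omega)$ with $\alpha<\beta$ on $\bar\Omega$, distinct points $x_j\in\Omega$, and real numbers $\sigma_j$. The problem is

$$
(\mathrm P)\quad
\begin{cases}
\min\ J(u)=\displaystyle\int_\Omega L(x,y_u,u)\,dx,\\
u\in U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\ \text{a.e.}\},\\
y_u(x_j)=\sigma_j,\quad 1\le j\le n_e,\\
y_u(x_j)\le\sigma_j,\quad n_e<j\le n_e+n_i.
\end{cases}
$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Local solutions are understood in the norm $\|\cdot\|_\infty$, which includes local solutions in any $L^r$ norm.

The Carathéodory functions $f$ and $L$ satisfy throughout the hypotheses of [3]. In them $p>n$ is fixed, subscripts denote derivatives, and all bounds are uniform for almost all $x$ and for $(y,u)$ in any bounded set.

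**(A1)** $f$ is $C^2$ in $y$, $f(\cdot,0)\in L^p(\Omega)$ and $f_y\ge0$. The derivatives $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is Lipschitz in $y$.

**(A2)** $L$ is $C^2$ in $(y,u)$ and $L(\cdot,0,0)\in L^1(\Omega)$. The derivative $L_y$ is dominated by a function in $L^p(\Omega)$, and $L_u$ is Lipschitz in $x$. The Hessian $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$.

We use two classical facts.

**(E1)** Let $0\le c\in L^\infty(\Omega)$ and $2\le r<\infty$. Then $A+c$ and $A^*+c$ are isomorphisms from $W^{2,r}(\Omega)\cap H^1_0(\Omega)$ onto $L^r(\Omega)$, and they obey the weak maximum principle [10, Chapters 8 and 9].

**(E2)** For $u\in L^\infty(\Omega)$, equation (2.1) has a unique solution in $H^1_0(\Omega)\cap C(\bar\Omega)$ [14, Chapter 4].

Recall that $H^2(\Omega)$ embeds compactly in $C(\bar\Omega)$. By the maximum principle, $|(A+c)^{-1}h|\le A^{-1}|h|\le C\|h\|$, with $C$ independent of $c\geq 0$. The difference of two states solves such a linear equation, with $c$ an average of $f_y$. Hence

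$$\|y_u-y_{u'}\|_\infty\le C\|u-u'\|. \tag{2.2}$$

From now on $\bar u$ is a feasible control with state $\bar y$. A bar over a derivative of $f$ or $L$ means evaluation along $(\bar y,\bar u)$. By (A2), $\bar L_u$ is bounded and $\bar L_y\in L^p(\Omega)$. Put

$$I_0=\{j:\bar y(x_j)=\sigma_j\},\qquad K=\{\xi\in\mathbb R^{I_0}:\ \xi_j=0\text{ if }j\le n_e,\ \ \xi_j\le0\text{ if }j>n_e\},$$

$$g(v)=\big(y_{\bar u+v}(x_j)-\sigma_j\big)_{j\in I_0},\qquad z_h=(A+\bar f_y)^{-1}h,\qquad Zh=\big(z_h(x_j)\big)_{j\in I_0}.$$

The map $h\mapsto z_h$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. By (2.2), $g$ is continuous and the inactive state constraints remain satisfied near $\bar u$. Thus, for small $\|v\|_\infty$, the control $\bar u+v$ is feasible exactly when $\bar u+v\in U$ and $g(v)\in K$.

For $\lambda\in\mathbb R^{I_0}$, the Riesz theorem defines the adjoint state $\varphi_\lambda\in L^2(\Omega)$ by

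$$(\varphi_\lambda,h)=(\bar L_y,z_h)+\lambda\cdot Zh\qquad\forall h\in L^2(\Omega). \tag{2.3}$$

This is the transposed form of the Dirichlet problem $(A^*+\bar f_y)\varphi_\lambda=\bar L_y+\sum_j\lambda_j\delta_{x_j}$. Set $d_\lambda=\bar L_u+\varphi_\lambda$ and

$$Q_\lambda(h)=\int_\Omega\Big[\bar L_{uu}h^2+2\bar L_{yu}hz_h+(\bar L_{yy}-\varphi_\lambda\bar f_{yy})z_h^2\Big]dx. \tag{2.4}$$

The quadratic form $Q_\lambda$ is bounded on $L^2(\Omega)$. The expressions $(d_\lambda,h)$ and $Q_\lambda(h)$ are the derivatives of the Lagrangian, written $\frac{\partial\mathcal L}{\partial u}(\bar u,\lambda)h$ and $\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\lambda)h^2$ in [3].

**Lemma 2.1.** *For fixed $\lambda$ and all $v$ with $\|v\|_\infty\le1$,*

$$g(v)=Zv+O(\|v\|^2), \tag{2.5}$$

$$J(\bar u+v)-J(\bar u)+\lambda\cdot g(v)=(d_\lambda,v)+\tfrac12Q_\lambda(v)+O(\|v\|_\infty\|v\|^2). \tag{2.6}$$

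*Proof.* Let $\eta=y_{\bar u+v}-\bar y$, so that $\|\eta\|_\infty\le C\|v\|$. Subtracting the state equations gives $\eta=z_{v-r}$, where

$$r=f(\cdot,\bar y+\eta)-f(\cdot,\bar y)-\bar f_y\eta=\tfrac12\bar f_{yy}\eta^2+O(|\eta|^3).$$

Hence $\|\eta-z_v\|_\infty\le C\|v\|^2$, which proves (2.5). By Taylor's formula, the left side of (2.6) equals

$$(\bar L_y,\eta)+\lambda\cdot g(v)+(\bar L_u,v)+\frac12\int_\Omega\big[\bar L_{uu}v^2+2\bar L_{yu}v\eta+\bar L_{yy}\eta^2\big]dx+O(\|v\|_\infty\|v\|^2).$$

By (2.3), the first two terms add up to $(\varphi_\lambda,v-r)$. Insert the expansion of $r$ and replace $\eta$ by $z_v$ in the quadratic terms. The resulting error is $O(\|v\|^3)$, and (2.6) follows. □

## 3. First order optimality conditions

Let $\Omega_\varepsilon=\{\alpha+\varepsilon<\bar u<\beta-\varepsilon\}$. The regularity assumption of [3, 6] reads

$$
\begin{cases}
\text{there are }\varepsilon>0\text{ and }\bar w_j\in L^\infty(\Omega),\ j\in I_0,\text{ vanishing outside }\Omega_\varepsilon,\\
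\text{such that }z_{\bar w_j}(x_i)=\delta_{ij}\text{ for }i,j\in I_0.
\end{cases} \tag{3.1}
$$

Criteria for (3.1) are discussed in [3, Section 3]; we do not revisit them. When it holds, we write $Ws=\sum_js_j\bar w_j$ for $s\in\mathbb R^{I_0}$, so that $ZWs=s$. The next lemma supplies all the feasible controls that we need.

**Lemma 3.1.** *Assume (3.1). Let $t_k>0$ tend to $0$, and let $(h_k)$ be bounded in $L^2(\Omega)$, with*

$$\bar u+t_kh_k\in U,\qquad \|t_kh_k\|_\infty\to0,\qquad Zh_k\to\xi\in K.$$

*Then there are vectors $s_k\to0$ such that, for large $k$, the control $u_k=\bar u+t_k(h_k+Ws_k)$ is feasible and $g(u_k-\bar u)=t_k\xi$.*

*Proof.* By (2.5), the continuous maps

$$\Phi_k(s)=s+\xi-t_k^{-1}g\big(t_k(h_k+Ws)\big)=\xi-Zh_k+O(t_k)$$

tend to $0$ uniformly on the closed unit ball of $\mathbb R^{I_0}$. For large $k$, Brouwer's theorem gives a fixed point $s_k$ in that ball. Then $s_k\to0$ and $g(u_k-\bar u)=t_k\xi\in K$. The control bounds hold on $\Omega_\varepsilon$ because $\|u_k-\bar u\|_\infty\to0$. They hold elsewhere because there $u_k=\bar u+t_kh_k$. □

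We say that $\bar u$ satisfies the first order conditions with multiplier $\bar\lambda\in\mathbb R^{I_0}$ if, with $\bar d=d_{\bar\lambda}$,

$$\bar\lambda\cdot\xi\le0\qquad\forall\xi\in K, \tag{3.2}$$

$$(\bar d,u-\bar u)\ge0\qquad\forall u\in U. \tag{3.3}$$

Condition (3.2) says that $\bar\lambda_j\ge0$ for $j>n_e$. Inactive constraints receive the multiplier $0$. Testing (3.3) with controls equal to $u$ on a measurable set and to $\bar u$ elsewhere gives

$$\bar d\,(u-\bar u)\ge0\quad\text{a.e., for every }u\in U. \tag{3.4}$$

In particular, $\bar d=0$ a.e. on each $\Omega_\varepsilon$.

**Theorem 3.1.** *If $\bar u$ is a local solution of (P) satisfying (3.1), then (3.2)–(3.3) hold for exactly one $\bar\lambda$, namely $\bar\lambda_j=-(d_0,\bar w_j)$.*

*Proof.* By (2.3), $(d_\lambda,\bar w_j)=(d_0,\bar w_j)+\lambda_j$. For any multiplier the left side vanishes, which proves uniqueness.

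Now define $\bar\lambda$ by the stated formula, so that $(\bar d,Ws)=0$ for all $s$. Given $u\in U$ and $\xi\in K$, put

$$h=u-\bar u+W\big(\xi-Z(u-\bar u)\big).$$

Then $Zh=\xi$. For small $t>0$ the control $\bar u+th$ respects the bounds, on $\Omega_\varepsilon$ because $h$ is bounded and elsewhere by convexity. Apply Lemma 3.1 with $h_k=h$, and (2.6) with $\lambda=0$:

$$0\le\lim_{k\to\infty}\frac{J(u_k)-J(\bar u)}{t_k}=(d_0,h)=(\bar d,u-\bar u)-\bar\lambda\cdot\xi.$$

The choices $u=\bar u$ and $\xi=0$ give (3.2) and (3.3), respectively. □

The next theorem and its proof are those of [3]; Section 4 does not use them. They need one more classical fact: the Green function of $A^*+\bar f_y$ with pole $x_j$ is $C^1$ on $\bar\Omega\setminus\{x_j\}$ and tends to $+\infty$ at $x_j$; see [10, 17].

**Theorem 3.2.** *Assume (3.2)–(3.3), and that $L_{uu}\ge\nu>0$ for almost all $x$ and all $(y,u)$. Let $P=\{x_j:\bar\lambda_j\ne0\}$. For $x\in\bar\Omega\setminus P$, the equation $\varphi_{\bar\lambda}(x)+L_u(x,\bar y(x),t)=0$ has a unique root $t=\bar s(x)$, and $\bar s$ is locally Lipschitz there. Moreover, $\bar u=\operatorname{Proj}_{[\alpha,\beta]}\bar s$ a.e., and $\bar u\in C^{0,1}(\bar\Omega)$.*

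*Proof.* By (E1), $\bar y,\varphi_0\in W^{2,p}(\Omega)\subset C^1(\bar\Omega)$. Hence $\varphi_{\bar\lambda}$ is locally Lipschitz off $P$. Also $F(x,t)=L_u(x,\bar y(x),t)$ has a representative that is Lipschitz in $x\in\bar\Omega$, uniformly for bounded $t$. Since $F$ increases in $t$ with slope at least $\nu$, the root $\bar s$ exists, is unique and is locally bounded. It is locally Lipschitz because

$$\nu|\bar s(x)-\bar s(x')|\le|\varphi_{\bar\lambda}(x)-\varphi_{\bar\lambda}(x')|+|F(x,\bar s(x'))-F(x',\bar s(x'))|.$$

The function $\bar d=F(\cdot,\bar u)-F(\cdot,\bar s)$ has the sign of $\bar u-\bar s$, so (3.4) gives the projection formula. Near $x_j\in P$, the function $\bar d$ has the strict sign of $\bar\lambda_j$, so $\bar u$ coincides there with $\alpha$ or with $\beta$. Thus $\bar u$ is locally Lipschitz on the compact set $\bar\Omega$, and hence Lipschitz. □

## 4. Second order optimality conditions

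In this section $\bar u$ satisfies (3.2)–(3.3), and $Q=Q_{\bar\lambda}$. For $\tau\ge0$, let $\Omega^\tau=\{|\bar d|>\tau\}$. Let $C_{\bar u}^\tau$ be the closed convex cone of those $h\in L^2(\Omega)$ for which

$$
\begin{gathered}
h\ge0\text{ where }\bar u=\alpha,\qquad h\le0\text{ where }\bar u=\beta,\qquad h=0\text{ on }\Omega^\tau,\\
Zh\in K,\qquad \bar\lambda\cdot Zh=0.
\end{gathered}
$$

These are the cones of [3], and $C_{\bar u}^0=\bigcap_{\tau>0}C_{\bar u}^\tau$ is the critical cone. Define

$$
\begin{aligned}
q&=\inf\{Q(h):h\in C_{\bar u}^0,\ \|h\|=1\},\\
\kappa&=\lim_{\tau\downarrow0}\ \inf\{Q(h):h\in C_{\bar u}^\tau,\ \|h\|=1\},\\
\ell&=\lim_{\tau\downarrow0}\ell_\tau,\qquad \ell_\tau=\operatorname*{ess\,inf}_{\Omega\setminus\Omega^\tau}\bar L_{uu},\\
\gamma&=\lim_{\rho\downarrow0}\ \inf\Big\{\frac{2\,(J(u)-J(\bar u))}{\|u-\bar u\|^2}:\ u\text{ feasible},\ 0<\|u-\bar u\|_\infty\le\rho\Big\}.
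\end{aligned}
$$

An infimum over the empty set, or an essential infimum over a null set, is $+\infty$. The three limits exist because the infima increase as $\tau$ or $\rho$ decreases.

We shall use two identities. First, the compactness of $h\mapsto z_h$ gives

$$Q(e_k)=\int_\Omega\bar L_{uu}e_k^2\,dx+o(1)\qquad\text{if }e_k\rightharpoonup0\text{ in }L^2(\Omega). \tag{4.1}$$

Second, if $(h_k)$ is bounded in $L^2(\Omega)$, $t_k>0$ and $\|t_kh_k\|_\infty\to0$, then (2.6) gives

$$\frac{2\,(J(\bar u+t_kh_k)-J(\bar u))}{t_k^2}=\frac{2(\bar d,h_k)}{t_k}+\frac{-2\bar\lambda\cdot g(t_kh_k)}{t_k^2}+Q(h_k)+o(1). \tag{4.2}$$

We begin with the necessary conditions.

**Theorem 4.1.** *Let the feasible control $\bar u$ satisfy (3.1)–(3.3). Then*

$$\max\{\gamma,\kappa\}\le\min\{q,\ell\}. \tag{4.3}$$

*If $\bar u$ is also a local solution of (P), then $\ell\ge0$ and*

$$\bar L_{uu}\ge0\quad\text{a.e. in }\Omega\setminus\Omega^0, \tag{4.4}$$

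$$Q(h)\ge0\quad\forall h\in C_{\bar u}^0. \tag{4.5}$$

*Proof.* Suppose that $h_k,t_k,\xi$ are as in Lemma 3.1, and that in addition

$$\|h_k\|\to1,\qquad\bar\lambda\cdot\xi=0,\qquad(\bar d,h_k)=o(t_k).$$

Apply (4.2) to the corrected directions $h_k+Ws_k$. On the right side, the first term tends to $0$ because $\bar d\,Ws_k=0$, and the second term vanishes. Since $s_k\to0$, we obtain

$$\gamma\le\liminf_{k\to\infty}Q(h_k).$$

We use this for two sequences.

*(1) Truncation.* Let $h\in C_{\bar u}^0$ with $\|h\|=1$. Take $t_k=k^{-2}$, $\xi=Zh$ and

$$h_k=h\,\mathbf 1_{\{|h|\le k,\ \alpha\le\bar u+t_kh\le\beta\}}.$$

By the sign conditions on $h$, for almost every $x$ we have $h_k(x)=h(x)$ for all large $k$. Dominated convergence gives $h_k\to h$ in $L^2(\Omega)$. Also $\bar d\,h_k=0$ and $\|t_kh_k\|_\infty\le1/k$. Hence $\gamma\le Q(h)$, and so $\gamma\le q$. The inclusions $C_{\bar u}^0\subset C_{\bar u}^\tau$ give $\kappa\le q$.

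*(2) Concentration.* We may assume $\ell<\infty$. Since $\ell_\tau\le\ell$ for every $\tau>0$, there are measurable sets

$$E_k\subset\{|\bar d|\le k^{-2},\ \bar L_{uu}\le\ell+1/k\},\qquad0<|E_k|\le1/k.$$

Let $\theta=1$ where $\bar u\le(\alpha+\beta)/2$, and $\theta=-1$ elsewhere. Take

$$h_k=|E_k|^{-1/2}\,\theta\,\mathbf 1_{E_k},\qquad t_k=|E_k|^{1/2}/k,\qquad\xi=0.$$

Then $\|h_k\|=1$, $\|t_kh_k\|_\infty=1/k$ and $|(\bar d,h_k)|\le t_k/k$. Moreover, $\bar u+t_kh_k\in U$ as soon as $2/k\le\min(\beta-\alpha)$. Since $|E_k|\to0$, we have $h_k\rightharpoonup0$. Thus $Zh_k\to0$, and (4.1) gives $\limsup Q(h_k)\le\ell$. Hence $\gamma\le\ell$.

The function $h_k-WZh_k$ lies in the kernel of $Z$ and equals $h_k$ outside $\Omega_\varepsilon$, so it belongs to $C_{\bar u}^{1/k^2}$. As $WZh_k\to0$, we also get $\kappa\le\ell$. This proves (4.3).

At a local solution $\gamma\ge0$, so $q\ge0$ and $\ell\ge0$. The first inequality is (4.5). The second implies (4.4), because $\Omega\setminus\Omega^0\subset\Omega\setminus\Omega^\tau$ for every $\tau>0$. □

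The sufficient conditions do not require (3.1).

**Theorem 4.2.** *Let the feasible control $\bar u$ satisfy (3.2)–(3.3). Then $\min\{\gamma,\kappa\}\ge\min\{q,\ell\}$. Suppose moreover that, for some $\mu,\tau>0$,*

$$\bar L_{uu}\ge\mu\quad\text{a.e. in }\Omega\setminus\Omega^\tau, \tag{4.6}$$

$$Q(h)>0\quad\forall h\in C_{\bar u}^0\setminus\{0\}. \tag{4.7}$$

*Then there are $\delta,\rho,\bar\mu,\bar\tau>0$ such that*

$$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|_\infty\le\rho, \tag{4.8}$$

$$Q(h)\ge\bar\mu\|h\|^2\quad\forall h\in C_{\bar u}^{\bar\tau}. \tag{4.9}$$

*Proof.* Statements (4.8) and (4.9) mean that $\gamma>0$ and $\kappa>0$. Let $m$ be either of these two numbers. There is nothing to prove for $m$ if $m=+\infty$. Otherwise, we claim that $\ell$ is finite and that

$$m\ge Q(h)+\ell\,(1-\|h\|^2)\quad\text{for some }h\in C_{\bar u}^0\text{ with }\|h\|\le1. \tag{4.10}$$

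This proves the theorem, since the right side is at least $\min\{q,\ell\}$ and is positive under (4.6)–(4.7).

*(1) A minimizing sequence.* We first find unit vectors $h_k$ such that

$$h_k\rightharpoonup h\in C_{\bar u}^0,\qquad\limsup_{k\to\infty}Q(h_k)\le m,\qquad\int_{\Omega^\tau}h_k^2\,dx\to0\quad\forall\tau>0. \tag{4.11}$$

For $m=\kappa$, take unit vectors $h_k\in C_{\bar u}^{1/k}$ with $Q(h_k)\le\kappa+1/k$, and pass to a weakly convergent subsequence. The limit belongs to $C_{\bar u}^\tau$ for every $\tau>0$, so (4.11) holds.

For $m=\gamma$, take feasible controls $u_k\ne\bar u$ with $\|u_k-\bar u\|_\infty\to0$, along which the quotient defining $\gamma$ tends to $\gamma$. Write $u_k=\bar u+t_kh_k$ with $t_k=\|u_k-\bar u\|$, and pass to a subsequence with $h_k\rightharpoonup h$. The two fractions on the right of (4.2) are nonnegative, by (3.4) and (3.2). Hence $\limsup Q(h_k)\le\gamma$. Since $Q(h_k)$ is bounded, both fractions are bounded as well. The bound on the first one and (3.4) give

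$$\tau\int_{\Omega^\tau}h_k^2\,dx\le\|h_k\|_\infty\int_\Omega|\bar d\,h_k|\,dx=\|u_k-\bar u\|_\infty\,\frac{(\bar d,h_k)}{t_k}\to0.$$

In particular, $h=0$ on $\Omega^0$. By (2.5), $Zh=\lim g(t_kh_k)/t_k\in K$, and the bound on the second fraction gives $\bar\lambda\cdot Zh=0$. The sign conditions pass to the weak limit, so (4.11) holds again.

*(2) Splitting.* Since $\|h_k\|=1$, (4.11) shows that $\Omega\setminus\Omega^\tau$ has positive measure for every $\tau>0$. Hence $|\ell_\tau|\le\|\bar L_{uu}\|_\infty$, and $\ell$ is finite. The differences $e_k=h_k-h$ satisfy

$$e_k\rightharpoonup0,\qquad\|e_k\|^2\to1-\|h\|^2,\qquad\int_{\Omega^\tau}e_k^2\,dx\to0.$$

The mixed term in $Q(h+e_k)$ tends to $0$ by weak convergence. So (4.1) yields, for each $\tau>0$,

$$Q(h_k)=Q(h)+\int_\Omega\bar L_{uu}e_k^2\,dx+o(1)\ge Q(h)+\ell_\tau(1-\|h\|^2)+o(1).$$

Letting $k\to\infty$ and then $\tau\downarrow0$ proves (4.10). □

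The equivalence of the sufficient conditions follows at once.

**Theorem 4.3.** *Let the feasible control $\bar u$ satisfy (3.1)–(3.3). Then*

$$\gamma=\kappa=\min\{q,\ell\}.$$

*Moreover, the following are equivalent, each being understood for some positive constants: the pair (4.6)–(4.7), the growth condition (4.8), and the coercivity condition (4.9).*

*Proof.* The formula combines Theorems 4.1 and 4.2. By Theorem 4.2, (4.6)–(4.7) imply (4.8) and (4.9). By the formula, each of the latter gives $\ell>0$ and $q>0$, hence (4.6)–(4.7). □

**Remark 4.1.** Theorems 4.1–4.3 together contain the theorems with the same numbers in [3]. The necessary condition $\ell\ge0$ is stronger than (4.4), as an adaptation of [13, Example 4.1] shows. Take no state constraints, $\alpha=0$, $\beta=1$, $L=\operatorname{dist}(x,\Gamma)\,u-u^2$ and $\bar u=0$. Then $\Omega^0=\Omega$ and $C_{\bar u}^0=\{0\}$, so (4.4) and (4.5) hold trivially. However, $\gamma=\ell=-2$, so $\bar u$ is not a local solution.
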